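\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\bm 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\LARGE\bf Constant Signed Gains Remove the Speed--Accuracy Tradeoff\\ of One-State Distributed Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the plain decentralized gradient recursion, in which each agent stores and broadcasts one vector and all gains are constant. On every connected undirected graph, the gains can be chosen to make the heterogeneity bias arbitrarily small without slowing convergence. They are agent dependent, take both signs, and are computed offline from a spanning tree. Some grow with the required accuracy, and exact arithmetic is assumed. For $n$ agents with $L$-smooth costs and unbiased gradient estimates of variance $\sigma^2$, the mean squared gradient over $T$ rounds is $\mathcal O(\sqrt{L\Delta\sigma^2/(nT)}+D(L\Delta+\varsigma_0^2)/T)$. Here $D$ is the diameter, $\Delta$ the initial gap, and $\varsigma_0$ the heterogeneity at the initial point only. If $\varsigma_0^2=\mathcal O(L\Delta)$, this is the order of the known first-order lower bound for zero-respecting methods with unlimited memory. The analysis covers coordinate zeroth-order estimators and Polyak--{\L}ojasiewicz objectives. On scalar quadratics the recursion reaches accuracy $\varepsilon$ in $\mathcal O(D\log(n/\varepsilon))$ rounds, whereas every time-invariant order-preserving one-state rule, however nonlinear, needs $\Omega(1/\varepsilon)$. Finally, with exact gradients and on all graphs except even paths and cycles, the design supports a pure powerball gain that need not vanish.
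\end{abstract}

\section{Introduction}

Consider $n$ networked agents that seek
\begin{equation}\label{eq:prob}
\min_{x\in\RR^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\EE[F_i(x,\xi_i)],
\end{equation}
where agent $i$ has access to its own cost only. The simplest method is the decentralized gradient recursion~\cite{nedic}
\begin{equation}\label{eq:dgd}
x_{i,k+1}=\sum_jW_{ij}x_{j,k}-\eta_ig_{i,k},
\end{equation}
with $g_{i,k}$ a stochastic gradient or a zeroth-order (ZO) estimate. With averaging weights and a common constant stepsize, heterogeneous costs leave a bias proportional to the stepsize~\cite{yuan,koloskova,versini}. Accuracy must then be paid for with speed. The usual remedy is a second vector at every agent, such as a dual or tracking variable~\cite{extra,diging,yi}.

Zhang, Liu, Zhang, and Xie~\cite{zoompb} take another route. Their method ZOOM-PB keeps a single state and passes each local ZO estimate through a sign-preserving powerball gain~\cite{powerball}. They observe that a nonlinearity applied before averaging can reverse the network direction, and therefore let its weight vanish. Their analysis also retains a uniform heterogeneity bound. This raises a basic question: can any fixed gain do the work of the missing state?

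It can, if some gains are negative. Take three agents $-,r,+$ on a line, a large number $\Lambda$, and the updates
\begin{align*}
x_{\pm,k+1}&=x_{r,k}\mp g_{\pm,k}/\Lambda,\\
x_{r,k+1}&=x_{r,k}-\tfrac\eta3\big[g_{r,k}+\Lambda(x_{-,k}-x_{+,k})\big].
\end{align*}
One outer agent descends and the other ascends. Their common motion cancels in the difference, so for $k\ge1$ the bracket equals $g_{r,k}+g_{+,k-1}+g_{-,k-1}$. The center thus performs delayed descent on $f$ with stepsize $\eta$, while the local steps displace the outer agents by only $\mathcal O(1/\Lambda)$. This example relies on symmetry. The difficulty is to obtain the same cancellation on an arbitrary graph, with a delay proportional to the diameter $D$.

We make three contributions. First, we construct such gains for every connected graph. For smooth costs, recursion~\eqref{eq:dgd} then attains the rates of centralized minibatch descent with delay $\mathcal O(D)$, up to a term involving the initial heterogeneity (Theorems~\ref{thm:nc} and~\ref{thm:pl}). Second, except on even paths and cycles, one agent can read the aggregated gradient from its neighbors' states. With exact gradients, a pure powerball gain applied there converges under arbitrary heterogeneity (Theorem~\ref{thm:pb}). Third, no time-invariant order-preserving one-state rule removes the tradeoff, whatever nonlinearity it applies to the gradient (Theorem~\ref{thm:lb}).

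\begin{table*}[t]
\caption{Nonconvex guarantees. The symbols are defined in Section~\ref{sec:setup}, and $\mathrm{gap}$ is the spectral gap of the mixing matrix.}
\centering\scriptsize
\begin{tabular}{llll}
\toprule
Method & Stored vectors & Mixing & Cost beyond the statistical term\\
\midrule
Decentralized SGD~\cite{koloskova} & one & constant, nonnegative & includes $(L\Delta\varsigma/(\mathrm{gap}\cdot T))^{2/3}$\\
ZOOM-PB~\cite{zoompb} & one & constant Laplacian & needs $\varsigma<\infty$ and $T\gtrsim n^3/p$, with gap-dependent constants\\
DeFacto~\cite{lu} & three & periodic schedule & $DL\Delta/T$\\
This paper ($b=B=0$) & one & constant, signed, high gain & $D(L\Delta+\varsigma_0^2)/T$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Relation to Existing Distributed Methods}

Sundararajan, Van Scoy, and Lessard~\cite[Cor.~6]{canonical} prove that no linear time-invariant one-state method with identical agents converges exactly. Our recursion is also inexact. The point is that its error floor can be lowered arbitrarily at no cost in rounds. Earlier one-state remedies vary the gains or the number of consensus rounds over time~\cite{berahas,michelusi}, and recent primal methods keep local buffers~\cite{dpa}. Lu and De Sa~\cite{lu} give the first-order lower bound in terms of $D$ and attain it with buffers and a periodic schedule. To our knowledge, that order has not been attained by~\eqref{eq:dgd} with constant gains.

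Several ingredients are borrowed. Delayed aggregation along a tree appears in~\cite{agarwal,relay}, where it uses separate messages and registers. Our delay analysis uses a virtual iterate as in~\cite{stich}. The gain synthesis is a Stieltjes--Cauer continued fraction on a tree, related to the inverse eigenvalue construction of~\cite{duarte}. Negative weights are known to help averaging~\cite{xiao}, and negative stepsizes to help min--max problems~\cite{shugart}. The new step is to make two unequal parts of a network cancel each other's dynamics exactly.

\section{Problem Setup and Algorithm}\label{sec:setup}

\begin{assumption}\label{ass:reg}
The graph $\mathcal G$ is undirected and connected, with $n\ge2$ vertices and diameter $D$. Each $f_i$ is $L$-smooth and $f^*=\inf f>-\infty$. All agents start at $x^\circ$, and $\Delta=f(x^\circ)-f^*>0$.
\end{assumption}

Define
\[
\varsigma_0^2=\frac1n\sum_i\norm{\nabla f_i(x^\circ)-\nabla f(x^\circ)}^2,\qquad
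\hat\Delta=\Delta+\frac{\varsigma_0^2}L .
\]
The uniform heterogeneity $\varsigma=\sup_{i,x}\norm{\nabla f_i(x)-\nabla f(x)}$ may be infinite. Let $\EE_k$ denote expectation given the history before the queries of round $k$.

\begin{assumption}\label{ass:oracle}
Given this history, the $g_{i,k}$ are independent across agents. Their means $\mu_{i,k}=\EE_kg_{i,k}$ satisfy
\begin{align*}
\norm{\mu_{i,k}-\nabla f_i(x_{i,k})}&\le b,\\
\EE_k\norm{g_{i,k}-\mu_{i,k}}^2&\le\sigma^2+B\norm{\nabla f(x_{i,k})}^2 .
\end{align*}
\end{assumption}

Unbiased stochastic gradients with bounded variance have $b=B=0$. The ZO estimator of~\cite{zoompb} draws a uniform set $\mathcal S$ of $n_c$ coordinates and an independent sample $\xi$, and returns
\begin{equation}\label{eq:est}
g=\kappa\sum_{\ell\in\mathcal S}\frac{F_i(x+\delta e_\ell,\xi)-F_i(x-\delta e_\ell,\xi)}{2\delta}\,e_\ell,
\end{equation}
where $\kappa=p/n_c$. Suppose $F_i(\cdot,\xi)$ is $L$-smooth and $\nabla F_i$ is unbiased with variance at most $\zeta^2$ in each coordinate. Appendix~A verifies Assumption~\ref{ass:oracle} with
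\begin{equation}\label{eq:zo}
\begin{gathered}
b=\sqrt p\,L\delta/2,\qquad B=3(\kappa-1),\\
\sigma^2=2\kappa p\zeta^2+3(\kappa-1)\varsigma^2+5\kappa b^2 .
\end{gathered}
\end{equation}
The term containing $\varsigma$ is absent when $n_c=p$.

We describe the gains by a nonzero \emph{mass} $m_i$ at each agent and a \emph{conductance} $c_{ij}=c_{ji}$ on each edge of a spanning tree. Both may be negative.

\begin{algorithm}[h]
\caption{Signed-gain recursion}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: stepsize $\eta>0$, tolerance $\theta\in(0,1]$.
\STATE \textbf{Offline}: compute $m_i,c_{ij}$ as in Lemma~\ref{lem:key}.
\FOR{$k=0,1,\ldots$ and all agents $i$ simultaneously}
\STATE Send $x_{i,k}$ to the tree neighbors and form $g_{i,k}$.
\STATE $x_{i,k+1}=x_{i,k}-\frac1{m_i}\big[\sum_jc_{ij}(x_{i,k}-x_{j,k})+g_{i,k}\big]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is~\eqref{eq:dgd} with $\eta_i=1/m_i$, $W_{ij}=c_{ij}/m_i$ for $j\ne i$, and $W\one=\one$. Each round uses one estimate and one broadcast per agent, and the update does not depend on $k$.

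\section{Convergence Results}

Throughout, $C$ denotes a universal constant whose value may change. We use $z$-transforms and write $s=z-1$.

Let $F$ be a rooted forest whose top vertices are joined to one external vertex, the \emph{port}. Its height $h(F)$ is the largest number of vertices on a downward path in $F$. Give each $v\in F$ a mass $m_v>0$, and give its edge toward the port a conductance $c_v>0$. Let $M=\operatorname{diag}(m_v)$, and let $\cL$ be the weighted Laplacian with the row and column of the port deleted. Set
\begin{equation}\label{eq:HY}
\begin{gathered}
A=I-M^{-1}\cL,\qquad H=(sM+\cL)^{-1}\cL\one,\\
Y=\one^\top\cL(\one-H)=s\one^\top MH .
\end{gathered}
\end{equation}
We call $Y$ the \emph{admittance} of $F$. The first lemma, proved in Appendix~B, shows that forests of different shapes can share the same admittance.

\begin{lemma}\label{lem:forest}
Let $Y_0(s)=\sum_{j=1}^dw_js/(s+\alpha_j)$, with $w_j>0$ and distinct $\alpha_j\in[1/2,1]$. If $h(F)\le d\le|F|$, there are positive masses and conductances such that $Y=Y_0$, $A$ is entrywise nonnegative, and the subtree rooted at each $v$ has total mass at most $2c_v$.
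\end{lemma}

Call $\mathcal G$ \emph{exceptional} if it is a path or a cycle with an even number of vertices.

\begin{lemma}\label{lem:key}
For every connected $\mathcal G$, $\eta>0$, and $\theta\in(0,1]$, there are gains depending only on $(\mathcal G,\eta,\theta)$ with the following property. There are nonnegative integer random variables $\tau_j,\tau_i'$, each satisfying
\begin{equation}\label{eq:tail}
\Pr(\tau>t)\le3e^{-t/(6D)}\qquad(t\ge0),
\end{equation}
and $n\times n$ matrices $R_t$ satisfying
\begin{equation}\label{eq:R}
\sum_{t\ge1}e^{t/(20D)}\norm{R_t}\le\theta\eta/\sqrt n,
\end{equation}
such that for every input sequence $(g_{i,k})$,
\begin{align}
x_{i,k}&=\sum_{t\ge0}\Pr(\tau_i'=t)\,q_{k-t}+r_{i,k},\label{eq:x}\\
r_{i,k}&=\sum_j\sum_{t=1}^k(R_t)_{ij}\,g_{j,k-t}.\notag
\end{align}
Here $q_k=x^\circ$ for $k\le0$, $q_{k+1}=q_k-\eta\hat g_k$, and
\begin{equation}\label{eq:ghat}
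\hat g_k=\frac1n\sum_j\sum_{t=0}^k\Pr(\tau_j=t)\,g_{j,k-t}.
\end{equation}
If $\mathcal G$ is not exceptional, then $q_k=x_{r,k}$ for one agent $r$, and
\begin{equation}\label{eq:read}
\hat g_k=\frac1n\Big[g_{r,k}+\sum_jc_{rj}(x_{r,k}-x_{j,k})\Big].
\end{equation}
In that case \eqref{eq:x} and~\eqref{eq:read} remain true if agent $r$ follows any other trajectory $q$.
\end{lemma}

\begin{proof}
\emph{Step 1: one forest.} Take a forest of height at most $D$ with the gains of Lemma~\ref{lem:forest}. Then $A$ is the transition matrix of a random walk absorbed at the port. Let $\tau_v$ be the absorption time from $v$. Since $H=(zI-A)^{-1}(I-A)\one$, we have $H_v=\EE z^{-\tau_v}$.

The vector $\bar\tau=(\EE\tau_v)_v$ solves $\cL\bar\tau=M\one$. Summing these equations over the subtree of $v$ shows that $c_v(\bar\tau_v-\bar\tau_{\mathrm{parent}(v)})$ is the mass of that subtree, with $\bar\tau=0$ at the port. Hence $\EE\tau_v\le2D$. Markov's inequality and the Markov property give $\Pr(\tau_v>t)\le2^{-\lfloor t/(4D)\rfloor}$. Both $\tau_v$ and $\tau_v+1$ therefore satisfy~\eqref{eq:tail}.

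Now multiply all masses and conductances of the forest by a real $\Lambda\ne0$. Let $X$, $X_0$, and $G$ be the transforms of the forest states minus $x^\circ$, the port state minus $x^\circ$, and the inputs. Algorithm~\ref{alg} reads $\Lambda(sM+\cL)X=\Lambda\cL\one X_0-G$, so
\begin{equation}\label{eq:follow}
X=HX_0-\Lambda^{-1}(sM+\cL)^{-1}G .
\end{equation}
By symmetry of $sM+\cL$, the flow from the port into the forest is
\begin{equation}\label{eq:flow}
\Lambda\one^\top\cL(\one X_0-X)=\Lambda YX_0+H^\top G .
\end{equation}
The last term of~\eqref{eq:follow} has impulse response $-\Lambda^{-1}A^{t-1}M^{-1}$ for $t\ge1$. Because $\norm{A^t}_\infty=\max_v\Pr(\tau_v>t)$, this response satisfies~\eqref{eq:R} once $|\Lambda|$ is large.

\emph{Step 2: splitting the graph.} Suppose $\mathcal G$ is not exceptional; the other case is treated in Appendix~C. There is a spanning tree of diameter at most $2D$ that is not an even path. Indeed, a breadth-first tree has diameter at most $2D$. If it is an even path, then $n\le2D$ and $\mathcal G$ has a vertex of degree at least three. Any spanning tree containing three edges at that vertex will then do.

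Let $v_0,\ldots,v_\ell$ be a longest path in this tree. We choose a root $r$ and divide its branches into two forests with
\begin{equation}\label{eq:split}
h(F_\pm)\le d\le|F_\pm|\quad\text{for some }d\le D .
\end{equation}
If $\ell=2h$, take $r=v_h$ and $d=h$. Put the branch containing $v_0$ in $F_+$ and all others in $F_-$.

If $\ell=2h+1$, the tree has more than $2h+2$ vertices. One side of the edge $v_hv_{h+1}$, say that of $v_h$, then has at least $h+2$ vertices. Take $r=v_h$ and $d=h+1$. Put the branch containing $v_{h+1}$ in $F_+$ and all others in $F_-$. In both cases, the height bounds in~\eqref{eq:split} follow from the maximality of $\ell$.

\emph{Step 3: cancellation.} Use Lemma~\ref{lem:forest} to give $F_+$ and $F_-$ the same admittance, with port $r$. Scale $F_\pm$ by $\pm\Lambda$. When the two flows~\eqref{eq:flow} are added, the terms containing $X_0$ cancel for every trajectory of $r$. This proves~\eqref{eq:read}, with $\tau_r=0$. Equation~\eqref{eq:follow} gives~\eqref{eq:x} with $\tau_i'=\tau_i$. Finally, the choice $m_r=n/\eta$ makes the update of $r$ equal to $q_{k+1}=q_k-\eta\hat g_k$.
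\end{proof}

The delays in Lemma~\ref{lem:key} only describe deterministic filter weights. The algorithm does not sample them.

\begin{assumption}\label{ass:pl}
For some $\nu\in(0,L]$ and all $x$, the Polyak--{\L}ojasiewicz (PL) inequality $\norm{\nabla f(x)}^2\ge2\nu(f(x)-f^*)$ holds.
\end{assumption}

When Assumption~\ref{ass:pl} is not imposed, set $\nu=0$. Write $\lambda=(1-\eta\nu/2)^{-1}$, $S=\sum_{k<T}\lambda^k$, and $\bar x_k=\frac1n\sum_ix_{i,k}$. The next lemma is proved in Appendix~D.

\begin{lemma}\label{lem:energy}
There is a universal $c>0$ with the following property. Let Assumptions~\ref{ass:reg} and~\ref{ass:oracle} hold, and let
\[
\eta\le\bar\eta:=\frac c{L(D+B/n)} .
\]
Suppose that either (i) $\theta\le\lambda^{-T/2}/T$ and $\tilde b=b$, or (ii) $\varsigma<\infty$ and $\tilde b=b+\theta\varsigma$. Put
\[
\cQ=\Delta/\eta+D\varsigma_0^2+(L\eta\sigma^2/n+\tilde b^2)S .
\]
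Then Algorithm~\ref{alg} satisfies
\begin{gather}
\sum_{k<T}\frac{\lambda^k}n\sum_i\EE\big[\norm{\nabla f(x_{i,k})}^2+L^2\norm{x_{i,k}-\bar x_k}^2\big]\le C\cQ,\label{eq:en1}\\
\frac1n\sum_i\EE[f(x_{i,T})-f^*]\le C\eta\lambda^{1-T}\cQ.\label{eq:en2}
\end{gather}
\end{lemma}

\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{ass:reg} and~\ref{ass:oracle} hold. Run Algorithm~\ref{alg} with $\eta=\min\{\bar\eta,\sqrt{n\Delta/(L\sigma^2T)}\}$ and $\theta\le1/T$. Then
\begin{multline}\label{eq:nc}
\frac1{nT}\sum_{k<T}\sum_i\EE\big[\norm{\nabla f(x_{i,k})}^2+L^2\norm{x_{i,k}-\bar x_k}^2\big]\\
\le C\bigg[\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{(D+B/n)L\Delta+D\varsigma_0^2}T+b^2\bigg].
\end{multline}
\end{theorem}

\begin{proof}
Apply case (i) of Lemma~\ref{lem:energy} with $\lambda=1$ and $S=T$. Divide~\eqref{eq:en1} by $T$ and substitute $\eta$.
\end{proof}

For $b=B=0$, an $\varepsilon$-stationary point is obtained in expectation after
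\[
\mathcal O\big(L\Delta\sigma^2/(n\varepsilon^4)+D(L\Delta+\varsigma_0^2)/\varepsilon^2\big)
\]
rounds. By~\cite[Thm.~1]{lu}, on some graph with $n$ vertices and diameter $D$, zero-respecting methods making one stochastic gradient query per agent and round need $\Omega(L\Delta\sigma^2/(n\varepsilon^4)+DL\Delta/\varepsilon^2)$ rounds, whatever their memory. The two expressions agree when $\varsigma_0^2=\mathcal O(L\Delta)$. We claim no lower bound for function-value oracles.

In the setting of~\cite{zoompb}, where $\kappa,\zeta,\varsigma,L,\Delta$ are treated as constants, \eqref{eq:zo} and $\delta\le(pT)^{-1/2}$ turn~\eqref{eq:nc} into $\mathcal O(\sqrt{p/(nT)}+D/T)$. The transient falls from $n^3/p$, multiplied by gap-dependent constants, to $nD^2/p$.

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{ass:reg}--\ref{ass:pl} hold and $\eta\le\bar\eta$. If $\theta\le e^{-\eta\nu T/2}/T$, then
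\begin{equation}\label{eq:pl}
\frac1n\sum_i\EE[f(x_{i,T})-f^*]\le C\Big[\hat\Delta e^{-\eta\nu T/2}+\frac{L\eta\sigma^2}{\nu n}+\frac{b^2}\nu\Big].
\end{equation}
If $\varsigma<\infty$, then for every $\theta\in(0,1]$ the bound holds for all $T\ge1$, with $b$ replaced by $b+\theta\varsigma$.
\end{theorem}

\begin{proof}
Since $\lambda^{-1/2}\ge e^{-\eta\nu/2}$, the two hypotheses give cases (i) and (ii) of Lemma~\ref{lem:energy}. In~\eqref{eq:en2}, use $\eta D\le c/L$, $\lambda^{1-T}\le Ce^{-\eta\nu T/2}$, and $\lambda^{1-T}S\le2/(\eta\nu)$.
\end{proof}

With exact gradients and $\eta=\bar\eta$, the heterogeneity floor is thus $\mathcal O(\theta^2\varsigma^2/\nu)$, while the time constant $\mathcal O(DL/\nu)$ does not depend on $\theta$.

We next return to nonlinear gains. By~\eqref{eq:read}, agent $r$ can apply one after aggregation. For $\gamma\in(0,1)$ and $a>0$, replace its update by the componentwise rule
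\begin{equation}\label{eq:pb}
x_{r,k+1}=x_{r,k}-u_k,\qquad u_k=a\operatorname{sgn}(\hat g_k)|\hat g_k|^\gamma .
\end{equation}
The reference scale of the powerball map is absorbed in $a$.

\begin{theorem}\label{thm:pb}
Let Assumption~\ref{ass:reg} hold, let $\mathcal G$ be nonexceptional, and let $g_{i,k}=\nabla f_i(x_{i,k})$. Use the gains of Lemma~\ref{lem:key} with $\eta\theta\le1/(2LT)$, and use~\eqref{eq:pb} at agent $r$. Then, with $C_\gamma$ depending only on $\gamma$,
\begin{multline}\label{eq:pbrate}
\frac1{nT}\sum_{k<T}\sum_i\norm{\nabla f(x_{i,k})}\le C_\gamma\bigg[\Big(\frac{\hat\Delta}{aT}\Big)^{\frac1{1+\gamma}}\\
+\sqrt{\frac{DL\hat\Delta}T}+p^{\frac1{1+\gamma}}(DLa)^{\frac1{1-\gamma}}\bigg].
\end{multline}
\end{theorem}

The proof is in Appendix~E. The last theorem shows why negative weights are needed. Let $\mathcal C$ be the class of scalar quadratic instances with $0\le f_i''\le2$, $f''=1$, minimizer $|x^*|\le1$, and $|f_i'(x^*)|\le2$.

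\begin{theorem}\label{thm:lb}
Let $n\ge2$, $x_{i,0}=0$, and
\[
x_{i,k+1}=\Phi_i\big(x_{1,k},\ldots,x_{n,k};f_i'(x_{i,k})\big),
\]
where each $\Phi_i$ is nondecreasing in the states and otherwise arbitrary. Let $\varepsilon\in(0,1)$. If $\max_i|x_{i,k}-x^*|\le\varepsilon$ at $k=T$ and $k=T+1$ on every instance in $\mathcal C$, then $T\ge(1-\varepsilon)/(2\varepsilon)$. Algorithm~\ref{alg} meets the same requirement with $T=\mathcal O(D\log(n/\varepsilon))$.
\end{theorem}

\begin{proof}
Fix $i$, $|g|\le2$, and $|y|\le1-\varepsilon$. Take $x^*=y-\varepsilon$, $f_i(x)=gx$, and
\[
f_j(x)=\frac{n(x-x^*)^2}{2(n-1)}-\frac{gx}{n-1}\qquad(j\ne i).
\]
This instance belongs to $\mathcal C$. All states at time $T$ are at most $y$, so $\Phi_i(y\one;g)\ge x_{i,T+1}\ge y-2\varepsilon$. Taking $x^*=y+\varepsilon$ instead gives $\Phi_i(y\one;g)\le y+2\varepsilon$.

Now let every cost be $(x-1)^2/2$, and suppose $2\varepsilon T<1-\varepsilon$. If $\max_j|x_{j,k}|\le2\varepsilon k$ with $k<T$, all gradients lie in $[-2,2]$. Monotonicity and the two bounds with $y=\pm2\varepsilon k$ give $\max_j|x_{j,k+1}|\le2\varepsilon(k+1)$. By induction $x_{j,T}<1-\varepsilon$, a contradiction.

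On $\mathcal C$ we have $L=2$, $\nu=1$, $\Delta\le1/2$, and $\varsigma_0\le3$. The last claim follows from~\eqref{eq:pl} with $\eta=\bar\eta$ and $\theta$ chosen for horizon $T+1$. Its proof does not use $\Delta>0$.
\end{proof}

The lower bound covers ZOOM-PB with constant parameters, two-sided differences, and a nonnegative consensus matrix.

\begin{remark}\label{rem:cost}
The saving in state has a price. The gains require offline knowledge of the tree. A rounding error $e$ in the update of agent $i$ acts as a gradient error of size $|m_i|\,\norm e$, and the masses grow as $\theta\to0$. On a fixed nonexceptional graph they are $\mathcal O(1/(\theta\eta))$, but we have not bounded the graph-dependent constant for general trees. The theorems count stored vectors and rounds, not bits, and they assume noiseless links.
\end{remark}

\section{Examples}

The examples are analytical; no simulations are reported.

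\subsection{Odd Rings and Paths}

Let $n=2h+1$. Label the two arms of a spanning path by $\pm1,\ldots,\pm h$, with center $r=\pm0$. Identical arms have equal admittances, so Lemma~\ref{lem:forest} can be replaced by the explicit choice $c_\ell=3^{-\ell}$ and $m_\ell=c_\ell+c_{\ell+1}$, with $c_{h+1}=0$. It satisfies the nonnegativity and subtree-mass conditions. For $1\le\ell<h$, the updates are
\begin{align*}
x_{\pm\ell}^+&=\tfrac34x_{\pm(\ell-1)}+\tfrac14x_{\pm(\ell+1)}\mp\tfrac{3^{\ell+1}}{4\Lambda}g_{\pm\ell},\\
x_{\pm h}^+&=x_{\pm(h-1)}\mp\tfrac{3^h}\Lambda g_{\pm h},\\
x_r^+&=x_r-\tfrac\eta n\big[g_r+\tfrac\Lambda3(x_{-1}-x_{+1})\big].
\end{align*}
Step~1 of Lemma~\ref{lem:key} shows that $\Lambda=CnD3^h/(\theta\eta)$ suffices. Only the center uses a negative weight.

\subsection{Weak Signals}

The source-seeking experiment of~\cite{zoompb} divides the objective by a factor $\varrho\ge1$ and keeps the tuning fixed. Apply Theorem~\ref{thm:pb} to the costs $f_i/\varrho$, for which $L$ and $\hat\Delta$ are divided by $\varrho$. In terms of the unscaled gradient, the bound becomes
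\[
C_\gamma\bigg[\Big(\frac{\varrho^\gamma\hat\Delta}{aT}\Big)^{\frac1{1+\gamma}}+\sqrt{\frac{DL\hat\Delta}T}+p^{\frac1{1+\gamma}}\Big(\frac{DLa}{\varrho^\gamma}\Big)^{\frac1{1-\gamma}}\bigg].
\]
Gains chosen for horizon $T_0$ at $\varrho=1$ remain admissible up to horizon $\varrho T_0$. The original guarantee is therefore recovered in $\mathcal O(\varrho^\gamma T_0)$ rounds without retuning. For a fixed linear gain, the term $\Delta/\eta$ in Lemma~\ref{lem:energy} requires a horizon proportional to $\varrho$.

\section{Conclusion}

The speed--accuracy tradeoff of the constant-gain decentralized recursion is not forced by its single state. It is unavoidable for order-preserving rules, and suitable signed weights remove it on every connected graph. Outside even paths and cycles, the same construction lets a nonlinear gain act on the aggregated gradient. The smallest dynamic range compatible with a delay of order $D$, and the effect of link noise on this design, remain to be determined.

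\section{Appendix A: Oracle Bounds}

Let $d\in\RR^p$ collect all $p$ difference quotients in~\eqref{eq:est}. Smoothness gives $|d_\ell-\partial_\ell F_i(x,\xi)|\le L\delta/2$, so $\norm{d-\nabla F_i(x,\xi)}\le b$. Averaging over $\mathcal S$ gives $\EE_{\mathcal S}g=d$ and $\EE_{\mathcal S}\norm g^2=\kappa\norm d^2$. Hence the bias is at most $b$, and
\[
\EE\norm{g-\EE g}^2=\kappa\EE\norm{d-\EE d}^2+(\kappa-1)\norm{\EE d}^2 .
\]
Now $\EE\norm{d-\EE d}^2\le2p\zeta^2+2b^2$ and $\norm{\EE d}^2\le3(\norm{\nabla f(x)}^2+\varsigma^2+b^2)$. This proves~\eqref{eq:zo}.

\section{Appendix B: Proof of Lemma~\ref{lem:forest}}

We use induction on $|F|$. Admittances add over the trees of a forest.

\emph{Several trees.} Let the trees be $F_1,F_2,\ldots$, and put $d_t=\min\{d,|F_t|\}$. Then $h(F_t)\le d_t\le|F_t|$ and $\sum_td_t\ge d$. Choose sets $I_t$ of size $d_t$ that cover $\{1,\ldots,d\}$. Divide each $w_j$ equally among the trees with $j\in I_t$, and apply the induction hypothesis to each tree.

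\emph{One tree.} Let the top vertex have mass $m$ and conductance $c$. Let $\tilde F$ be the forest below it, with admittance $\tilde Y$, which is zero if $\tilde F$ is empty. The top entry of $H$ solves $(ms+\tilde Y)H_{\rm top}=c(1-H_{\rm top})$. Therefore
\[
Y=\frac{c(ms+\tilde Y)}{c+ms+\tilde Y}.
\]
Set $c=\sum_jw_j$ and
\[
\psi(s)=c-Y_0(s)=\sum_j\frac{w_j\alpha_j}{s+\alpha_j}.
\]
The equation $Y=Y_0$ is then equivalent to $ms+\tilde Y=c^2/\psi-c$.

The function $\psi$ is strictly decreasing between its poles. It thus has exactly $d-1$ zeros $-\beta_l$, all simple, with $\beta_l\in(1/2,1)$ and $\psi'(-\beta_l)<0$. Since $\psi(0)=c$, partial fractions give
\begin{equation}\label{eq:cauer}
\frac{c^2}{\psi(s)}-c=ms+\sum_{l=1}^{d-1}\frac{\tilde w_ls}{s+\beta_l},
\end{equation}
where
\[
m=\frac{c^2}{\sum_jw_j\alpha_j}>0,\qquad\tilde w_l=\frac{-c^2}{\beta_l\psi'(-\beta_l)}>0 .
\]
If $d=1$, the tree is a single vertex and the sum is empty. Otherwise $h(\tilde F)\le d-1\le|\tilde F|$, and the induction hypothesis realizes the sum as $\tilde Y$.

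It remains to check the two inequalities at the top vertex. The total conductance to its children is $\tilde Y(\infty)=\sum_l\tilde w_l$. Comparing constant terms of~\eqref{eq:cauer} at infinity gives
\[
c+\sum_l\tilde w_l=m\,\frac{\sum_jw_j\alpha_j^2}{\sum_jw_j\alpha_j}\le m .
\]
So the corresponding diagonal entry of $A$ is nonnegative. Finally, $H=\one$ at $s=0$, and by~\eqref{eq:HY} the total mass is $Y'(0)=\sum_jw_j/\alpha_j\le2c$. \qed

\section{Appendix C: Even Paths and Cycles}

Take a spanning path with $2h+2$ vertices, so $h\le D$. Each of its two central agents $r_\pm$ is the port of an arm with $h$ vertices. Give the arms the same admittance $Y$ by Lemma~\ref{lem:forest} with $d=h$, and scale them by $\pm\Lambda$. If $h=0$, put $Y=0$.

Let $N=n/\eta$ and $K>1$. Give $r_\pm$ the mass $N(1/2\pm K)$, and give the central edge the conductance $c_0=-NK^2$. Write
\[
U=\frac{\Lambda Y}{Ns},\qquad P_\pm=Ns\big[\tfrac12\pm(K+U)\big].
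\]
By~\eqref{eq:flow}, the central states satisfy
\[
\begin{bmatrix}P_++c_0&-c_0\\-c_0&P_-+c_0\end{bmatrix}
\begin{bmatrix}X_+\\X_-\end{bmatrix}=-\begin{bmatrix}\hat G_+\\\hat G_-\end{bmatrix},
\]
where $\hat G_\pm$ is the input of $r_\pm$ plus $\sum_vH_vG_v$ over its arm. The determinant is $P_+P_-+c_0Ns=-N^2K^2sE$, with
\[
E=1+s(1+U/K)^2-s/(4K^2).
\]
The inverse matrix is therefore
\[
\frac{\one\one^\top}{NsE}-\frac{\operatorname{diag}(\frac12-K-U,\ \frac12+K+U)}{NK^2E}.
\]

Fix $\Lambda$ and let $K\to\infty$. The poles of $U$ lie in $z\in[0,1/2]$, so $U$ is analytic and bounded on $|z|\ge3/4$. Uniformly on that set, $E-z=s\cdot\mathcal O(1/K)$, and hence $E=z(1+\mathcal O(1/K))$. It follows that
\[
\frac1{sE}-\frac1{sz}=-\frac{E-z}{szE}
\]
is analytic there, including at $z=1$, and is $\mathcal O(1/(K|z|^2))$. The inverse matrix thus equals $\one\one^\top/(Nsz)$ plus a remainder that is analytic and $\mathcal O(1/(K|z|))$ on $|z|\ge3/4$. By Cauchy's estimate, the impulse response of this remainder is $\mathcal O((3/4)^t/K)$, and it vanishes at $t=0$.

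Let $\tau_j$ be the absorption time at the center of $j$'s arm, with $\tau_{r_\pm}=0$. The transform of $q-x^\circ$ is then $-(\hat G_++\hat G_-)/(Ns)$. Each center therefore equals $q_{k-1}$ up to the remainder. Substitution in~\eqref{eq:follow} gives~\eqref{eq:x} with $\tau_i'=\tau_i+1$.

The weighted norm in~\eqref{eq:R} is submultiplicative under convolution and finite for each $H_v$. Also $\frac34e^{1/20}<1$. Choosing first $\Lambda$ and then $K$ sufficiently large gives~\eqref{eq:R}. \qed

\section{Appendix D: Proof of Lemma~\ref{lem:energy}}

Take $c$ small enough that $L\eta\le1$ and $\lambda\le e^{1/(10D)}$. For a sequence $u$, put $\tn u^2=\sum_{k<T}\lambda^k\EE\norm{u_k}^2$. For sequences indexed by agents, also average this expression over $i$. All norms below are finite, because gradients grow at most linearly. By~\eqref{eq:tail}, every delay satisfies
\begin{equation}\label{eq:mom}
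\EE[\tau^\beta\lambda^{\tau/2}]\le CD^\beta,\qquad\beta\in\{0,\tfrac12,1\}.
\end{equation}

Let $\omega_{i,k}=g_{i,k}-\mu_{i,k}$, with network average $\bar\omega_k$. These vectors are orthogonal in $L^2$ across agents and rounds. Let $v_k$ be~\eqref{eq:ghat} with $\mu$ in place of $g$. Define
\[
y_{k+1}=y_k-\eta(v_k+\bar\omega_k),\qquad y_k=x^\circ\ \ (k\le0),
\]
and $\epsilon_k=v_k-\nabla f(y_k)$. Both $y_k$ and $v_k$ are known before the queries of round $k$. Set
\begin{gather*}
\Gamma=\tn{\nabla f(y)},\qquad X=\tn{x-y},\qquad Z=\tn\epsilon+LX,\\
V=\tn{\bar\omega}^2=\tn\omega^2/n,\qquad\rho=\theta\tn g/\sqrt n,\\
G_0^2=\frac1n\sum_i\norm{\nabla f_i(x^\circ)}^2\le\varsigma_0^2+2L\Delta .
\end{gather*}
Note that $\tn v\le\Gamma+Z$ and $DG_0^2\le C\cQ$.

\emph{Distance to the virtual iterate.} Take $\tau_i'$ and $\tau_j$ independent. Unrolling~\eqref{eq:x} gives
\begin{align}
x_{i,k}-y_k={}&\eta\sum_{t<k}\Pr(\tau_i'>t)\,v_{k-1-t}+r_{i,k}\notag\\
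&+\frac\eta n\sum_j\sum_{t<k}\Pr(\tau_i'+\tau_j>t)\,\omega_{j,k-1-t}.\label{eq:dev}
\end{align}
The last probability is at most $6e^{-t/(12D)}$. Apply the triangle inequality to the first sum, \eqref{eq:R} to $r$, and orthogonality to the last sum. This yields
\begin{equation}\label{eq:X}
X\le C\eta\big(D\tn v+\sqrt{DV}+\rho\big).
\end{equation}
In the same way, for every integer $t\ge0$,
\begin{equation}\label{eq:shift}
\tn{y-y_{\cdot-t}}\le\eta\lambda^{t/2}\big(t\tn v+\sqrt{tV}\big).
\end{equation}

\emph{Error of the delayed direction.} With $\pi_{j,t}=\Pr(\tau_j=t)$,
\begin{align}
\epsilon_k=\frac1n\sum_j\Big\{&\sum_{t\le k}\pi_{j,t}\big[\mu_{j,k-t}-\nabla f_j(y_{k-t})\big]\notag\\
&+\sum_{t\ge0}\pi_{j,t}\big[\nabla f_j(y_{k-t})-\nabla f_j(y_k)\big]\notag\\
&-\Pr(\tau_j>k)\nabla f_j(x^\circ)\Big\}.\label{eq:err}
\end{align}
Heterogeneity enters only through the last line. Bound the three lines using \eqref{eq:mom}, \eqref{eq:shift}, and~\eqref{eq:tail}:
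\begin{multline}\label{eq:e}
\tn\epsilon\le C\big[LX+b\sqrt S+L\eta(D\tn v+\sqrt{DV})\\
+\sqrt DG_0\big].
\end{multline}

\emph{The remainder.} We have $\tn g\le\tn{\nabla f_i(x_i)}+b\sqrt S+\sqrt{nV}$. In case (i), use
\[
\tn{\nabla f_i(x_i)}\le G_0\sqrt S+LX+L\tn{y-x^\circ}.
\]
Here $\theta\sqrt S\le1$, and~\eqref{eq:shift} with $t=T$ gives $\theta L\tn{y-x^\circ}\le\tn v+\sqrt V$. In case (ii), use $\tn{\nabla f_i(x_i)}\le\varsigma\sqrt S+\Gamma+LX$. In both cases,
\begin{equation}\label{eq:rho}
\rho\le C\big(\Gamma+Z+\sqrt V+G_0+\tilde b\sqrt S\big).
\end{equation}

\emph{Closing the estimates.} Combining \eqref{eq:X}, \eqref{eq:e}, and~\eqref{eq:rho}, and using $DL\eta\le c$, gives
\[
Z^2\le C\big[c^2(\Gamma^2+Z^2)+cL\eta V+\cQ\big].
\]
Assumption~\ref{ass:oracle} gives $V\le\sigma^2S/n+2B(\Gamma^2+Z^2)/n$. Therefore $L\eta V\le\cQ+2c(\Gamma^2+Z^2)$. For a sufficiently small universal $c$, these two inequalities imply
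\begin{equation}\label{eq:small}
Z^2+L\eta V\le\Gamma^2/4+C\cQ .
\end{equation}

\emph{Descent.} Let $\phi_k=\EE f(y_k)-f^*$. Use smoothness, $L\eta\le1$, and the identity
\[
2\langle\nabla f(y_k),v_k\rangle=\norm{\nabla f(y_k)}^2+\norm{v_k}^2-\norm{\epsilon_k}^2 .
\]
Applying the PL inequality to half of the gradient term, which is also valid for $\nu=0$, gives
\begin{multline*}
\phi_{k+1}\le\lambda^{-1}\phi_k-\tfrac\eta4\EE\norm{\nabla f(y_k)}^2\\
+\tfrac\eta2\EE\norm{\epsilon_k}^2+\tfrac{L\eta^2}2\EE\norm{\bar\omega_k}^2 .
\end{multline*}
Multiply by $\lambda^k$, sum over $k<T$, and apply~\eqref{eq:small}:
\[
\lambda^{T-1}\phi_T+\tfrac\eta8\Gamma^2\le C\eta\cQ .
\]
By \eqref{eq:small} and~\eqref{eq:rho}, each of $\Gamma^2$, $Z^2$, $L\eta V$, and $L\eta\rho^2$ is at most $C\cQ$. This proves~\eqref{eq:en1}, because $\tn{\nabla f(x_i)}\le\Gamma+LX$ and $\tn{x-\bar x}\le X$.

For the last iterate, take $k=T$ in~\eqref{eq:dev}. Cauchy--Schwarz for the first sum, orthogonality for the last, and~\eqref{eq:R} give
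\[
\frac{\lambda^{T-1}}n\sum_i\EE\norm{x_{i,T}-y_T}^2\le C\eta^2\big(D\tn v^2+V+\rho^2\big).
\]
The right side is at most $C\eta\cQ/L$. Smoothness implies $f(x)-f^*\le2(f(y)-f^*)+L\norm{x-y}^2$, and~\eqref{eq:en2} follows. \qed

\section{Appendix E: Proof of Theorem~\ref{thm:pb}}

Use the notation of Appendix~D with $\lambda=1$, $\omega=0$, $y=q$, and $v=\hat g$. Identity~\eqref{eq:dev} holds with $u$ in place of $\eta v$, identity~\eqref{eq:err} is unchanged, and $\tn{q-q_{\cdot-t}}\le t\tn u$. Consequently,
\begin{align*}
LX&\le CDL\tn u+\tn g/(2T),\\
\tn g&\le G_0\sqrt T+LX+LT\tn u,\\
\tn\epsilon&\le C\big(LX+DL\tn u+\sqrt DG_0\big).
\end{align*}
Together these give
\begin{equation}\label{eq:Zpb}
Z\le C\big(DL\tn u+\sqrt DG_0\big).
\end{equation}

Put $J=\sum_{k<T}\norm{\hat g_k}_{1+\gamma}^{1+\gamma}$, so that $\sum_{k<T}\langle\hat g_k,u_k\rangle=aJ$. Summing the smoothness inequality along $q$, and using $G_0^2\le2L\hat\Delta$, gives
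\[
aJ\le\Delta+Z\tn u+\tfrac L2\tn u^2\le C_1\big(DL\tn u^2+\hat\Delta\big)
\]
for a universal $C_1$. Let $\varepsilon_0=(2C_1DLa)^{1/(1-\gamma)}$. For every real $t$,
\[
\varepsilon_0^{1-\gamma}|t|^{2\gamma}\le|t|^{1+\gamma}+\varepsilon_0^{1+\gamma}.
\]
Applying this to each component of $\hat g_k$ yields $C_1DL\tn u^2\le\frac a2(J+Tp\varepsilon_0^{1+\gamma})$. Hence
\[
J\le2C_1\hat\Delta/a+Tp\varepsilon_0^{1+\gamma},
\]
and~\eqref{eq:Zpb} gives $Z^2\le C(DL\hat\Delta+Tp\varepsilon_0^2)$.

Since $\norm{\cdot}_2\le\norm{\cdot}_{1+\gamma}$, Jensen's inequality bounds the left side of~\eqref{eq:pbrate} by $(J/T)^{1/(1+\gamma)}+Z/\sqrt T$. Substituting the bounds on $J$ and $Z$ completes the proof. \qed

\end{document}
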